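# Exact Optimality of K-Adaptable Affine Decision Rules under Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage distributionally robust linear programs with fixed recourse and uncertain right-hand sides. The costs and variable bounds carry a small amount of noise, such as independent exponential noise, while the recourse matrix is arbitrary and unperturbed. We prove that the expected number of affine decision rules needed for *exact* point-wise optimality on a convex set of right-hand sides is at most twice the expected number of cutting planes that *approximate* the second-stage cost on that set to an inverse polynomial accuracy. For polynomially bounded data, polynomially many rules are then optimal with high probability in two settings: right-hand sides with a fixed number of parameters and a feasibility margin, and Leontief substitution systems with a fixed number of soft capacities.

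We also obtain a dichotomy for costs in $[1,2]$ and unrestricted right-hand sides. A class of recourse matrices has polynomially many exactly optimal rules in expectation if and only if it has polynomially many $(1+\varepsilon)$-optimal rules. In that case the robust and Wasserstein problems admit a fully polynomial randomized approximation scheme over all polytope supports. Otherwise no such scheme exists, provided that the exponential time hypothesis holds for circuits at all large input lengths.

Keywords: Affine Decision Rules; K-Adaptability; Distributionally Robust Optimization; Smoothed Analysis.

## 1 Introduction

Two-stage robust linear programs are hard to solve, even approximately (Feige et al., 2007). A standard response is to restrict the recourse to an affine function of the uncertainty (Ben-Tal et al., 2004). Another is to prepare $K$ candidate policies and use the best one after the uncertainty is revealed (Bertsimas and Caramanis, 2010; Hanasusanto et al., 2015). It is natural to ask when these restrictions lose nothing.

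Georghiou, Tsoukalas and Wiesemann (2025) give an answer that depends on neither the support nor the ambiguity set. They impose sign conditions on the recourse, centred on submatrices with non-negative inverses, under which one or several affine rules are optimal at every realization. The conditions are restrictive, and their paper closes by asking when optimality holds with high probability if the problem data are sampled.

Some departure from the worst case is needed to go much further. A linear program with a single right-hand side parameter can have exponentially many optimal pieces (Murty, 1980), although a few tangents approximate any Lipschitz convex function of one variable. Exact optimality can thus be exponentially more demanding than approximation.

This paper shows that a little noise removes this gap, for every recourse matrix and in every dimension. After the costs and bounds are perturbed, most optimal bases are separated from each other, in the sense that no cutting plane can approximate the second-stage cost on two of their regions. Any approximation of the cost function therefore bounds the number of rules in an exactly optimal policy.

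Our contributions are the following.

(i) Under a noise condition that exponential perturbations satisfy, we show that the expected number of affine rules needed for exact optimality is within a factor of two of the expected number of cuts needed for an inverse polynomial accuracy (Theorem 1). The bound involves no condition number or encoding length. It answers the above question for $K$-adaptable affine rules with linear costs in this noise model.

(ii) We deduce polynomial bounds, for polynomially bounded data, when the right-hand side has a fixed number of parameters and a feasibility margin (Theorem 2). We do the same for production and distribution problems with arbitrarily many uncertain demands and a fixed number of soft capacities (Observation 1).

(iii) For costs in $[1,2]$ and unrestricted right-hand sides, we determine which classes of recourse matrices admit a fully polynomial randomized approximation scheme over all polytope supports. Under a circuit form of the exponential time hypothesis, they are exactly the classes in which polynomially many affine rules are near-optimal (Theorem 3).

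Earlier optimality results mostly concern the worst-case objective over special supports, such as simplices (Bertsimas and Goyal, 2012) or boxes (Bertsimas et al., 2010). A recent preprint (arXiv:2612.13389, 2026) characterizes, by a simpliciality condition, when a single affine rule is worst-case exact for all compact convex supports and all affine right-hand sides. Optimal bases yield piecewise affine policies (Garstka and Wets, 1974), and Qi and Yang (2026) generate such pieces until point-wise optimality can be certified. Their certificate is a posteriori, whereas we bound the number of pieces in advance. The closest probabilistic result is due to El Housni and Goyal (2017). They prove approximation factors for one affine rule when the recourse matrix of a covering problem has independent random entries.

Our noise model comes from smoothed analysis (Spielman and Teng, 2004). Kelner and Spielman (2006) perturb right-hand sides by exponential variables. Bach and Huiberts (2025) and Bach et al. (2025) exploit that a basis which is feasible after a perturbation is likely to be feasible with a margin, and we borrow this idea. These works count bases along a path, which corresponds to one parameter. We replace the path by a count of nearly degenerate pairs of bases, which works in any dimension. For binary problems, Moitra and O'Donnell (2012) bound the smoothed number of Pareto optima, and Beier and Vöcking (2006) equate polynomial smoothed complexity with randomized pseudo-polynomial solvability. Theorem 3 is similar in spirit to the latter result.

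Section 2 treats exact optimality under random data, and Section 3 establishes the dichotomy. Section 4 contains two applications, and Section 5 concludes. All proofs are in the appendix.

## 2 Optimality of K-Adaptable Affine Decision Rules under Random Data

We consider the problem

$$
\text{minimize}\quad q^\top x+\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}\big[\mathcal Q(b(x,\tilde\xi))\big]\qquad\text{subject to}\quad x\in\mathcal X, \tag{1a}
$$

$$
\mathcal Q(b)=\min\{c^\top y:\ Wy=b,\ y\ge -r\}. \tag{1b}
$$

The distributions in $\mathcal P$ are supported on a set $\Xi$, the risk measures $\rho_{\mathbb P}$ are monotone, and $b(x,\cdot)$ is affine. The matrix $W\in\mathbb R^{m\times n}$ has rank $m\ge1$ and columns $w_1,\dots,w_n$. Every linear second stage with fixed recourse and fixed costs can be put in this form with $r=0$. A positive $r_j$ relaxes a sign constraint or, if $y_j$ is a slack variable, an inequality. We assume that (1b) is never unbounded, and we set $\mathcal Q(b)=+\infty$ if it is infeasible.

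The associated $K$-adaptability problem is

$$
\text{minimize}\quad q^\top x+\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}\Big[\min_{k\le K}\big\{c^\top y_k(\tilde\xi):\ Wy_k(\tilde\xi)=b(x,\tilde\xi),\ y_k(\tilde\xi)\ge -r\big\}\Big] \tag{2}
$$

over $x\in\mathcal X$ and affine maps $y_1,\dots,y_K$.

Fix a closed convex set $\mathcal B\subseteq\mathbb R^m$ that contains all right-hand sides $b(x,\xi)$, and let $\mathcal D=\{b\in\mathcal B:\mathcal Q(b)<\infty\}$. A family of affine maps $b\mapsto y(b)$ is *point-wise optimal* if for each $b\in\mathcal D$ one of them solves (1b).

A *basis* is a set $I$ of $m$ indices for which $W_I$ is invertible. Its reduced costs and its basic solution are

$$
\bar c^{\,I}=c-W^\top W_I^{-\top}c_I,\qquad v^I_I(b)=W_I^{-1}(b+Wr),\qquad v^I_j(b)=0\ \ (j\notin I),
$$

and its affine rule is $y^I(b)=v^I(b)-r$. The basis is *dual feasible* if $\bar c^{\,I}\ge0$. It is *active* if, in addition, $v^I(b)\ge0$ for some $b\in\mathcal B$. We compare two numbers:

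- $\kappa$ is the number of active bases.
- $N_\eta$ is the least number of affine functions $\ell_k$, called *cuts*, with $\mathcal Q-\eta\le\max_k\ell_k\le\mathcal Q$ on $\mathcal D$.

The data $(c,r)$ are sampled once and are known before the first stage, while $W$ and $\mathcal B$ are deterministic. We write $\Pr$ and $\mathrm E$ for this sampling, which is unrelated to $\mathcal P$. We use two conditions, with parameters $\sigma,\tau>0$.

(**C**) $\Pr[(c-s,r)\in A]\ge e^{-\mathbf 1^\top s/\sigma}\Pr[(c,r)\in A]$ for all Borel sets $A$ and all $s\ge0$.

(**R**) $\Pr[(c,r-s)\in A]\ge e^{-\mathbf 1^\top s/\tau}\Pr[(c,r)\in A]$ for all Borel sets $A$ and all $s\ge0$.

Both hold in the model

$$
c=c^0+\sigma Z,\qquad r=\tau Z', \tag{3}
$$

where $Z$ and $Z'$ have independent exponential entries of mean one. They also hold for independent Laplace noise. They do not hold for uniform or Gaussian noise.

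**Theorem 1.** *Assume (**C**) and (**R**), let $\alpha\in(0,1/2]$, and set*

$$
\eta=\frac{\alpha^2\sigma\tau}{13\,m^2n}.
$$

*(i) For all data, the $\kappa$ rules of the active bases are point-wise optimal, and every point-wise optimal family has at least $N_\eta$ members. Problems (1) and (2) have the same optimal value whenever $K\ge\kappa$.*

*(ii) We have*

$$
(1-\alpha)\,\mathrm E[\kappa]\ \le\ \mathrm E[N_\eta]\ \le\ \mathrm E[\kappa].
$$

Part (i) is classical parametric programming. The new statement is the first inequality of part (ii). Its proof bounds $N_\eta$ from below by a measurable function, so $\mathrm E[N_\eta]$ may be read as an inner expectation.

The rules depend only on $W$, $\mathcal B$ and the sampled data. The support, the ambiguity set, the risk measure and the first-stage decision may all be chosen after the sample is seen, as long as the right-hand sides remain in $\mathcal B$.

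**Corollary 1.** *In the setting of Theorem 1, let $\beta\in(0,1)$. With probability at least $1-\beta$, problems (1) and (2) have the same optimal value for all $K\ge2\,\mathrm E[N_\eta]/\beta$. If $\mathcal D\ne\emptyset$ almost surely, then a single affine rule is point-wise optimal with probability at least $2-\mathrm E[N_\eta]/(1-\alpha)$.*

**Remark 1 (Costs of Slack Variables).** The proof applies (**C**) only to events determined by $r$ and the reduced costs. Slack variables therefore need not receive random costs. Suppose that $W=[A\ \ \mathbf I]$, that the feasible sets are bounded, and that the rows of $A$ have 1-norm at most $a$, where $a\ge1$. Raising the cost of the $i$-th slack by $s$ has the same effect on reduced costs as subtracting $s$ times the $i$-th row of $A$ from the other costs. Hence it suffices to add independent Laplace noise of scale $a\sigma$, independent of $r$, to the costs of the columns of $A$.

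Theorem 1 turns approximation results for convex functions into exact optimality results. We first apply it to right-hand sides with few parameters.

**Theorem 2.** *Let $\mathcal B=\{b^0+Gu:u\in[0,1]^p\}$ with $p\ge1$. Assume that for every $u\in[-1,2]^p$ the system $Wy=b^0+Gu$, $y\ge0$ has a solution with $\|y\|_1\le R$. Draw the data from (3) with $c^0\in[0,1]^n$, $\sigma\le1/(np)$ and $\tau\le R/(np)$. Then*

$$
\mathrm E[\kappa]\le2\left(1+22\,m\sqrt{\frac{pnR}{\sigma\tau}}\right)^{p}.
$$

No assumption is made on the signs or the subdeterminants of $W$. Note that $p$ counts all directions in which the right-hand side can move, whether through $\xi$ or through $x$. Section 4.1 treats a problem in which this dimension is unrestricted.

## 3 Approximate Optimality and Tractability

We now ask which recourse matrices make problem (1) tractable regardless of the support. In this section $r=0$ and $\mathcal B=\{Wy:y\ge0\}$. Every dual feasible basis is then active, and we write $\kappa(W,c)$ for their number.

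Let $\mathcal W$ be any class of rational matrices of full row rank, and let $\langle W\rangle$ denote the encoding length of $W$. Costs range over $[1,2]^n$. Any positive costs can be brought into this range by scaling the columns, so a class that is closed under column scaling represents all positive costs.

An instance of $\mathrm{DRO}(\mathcal W)$ is a rational instance of (1) with $W\in\mathcal W$, $c\in[1,2]^n$ and the following properties:

- $\mathcal X$ and $\Xi$ are non-empty polytopes given by inequalities, and $q^\top x\ge0$ on $\mathcal X$.
- $b(x,\xi)$ is affine in each argument, and $\rho_{\mathbb P}$ is the expectation.
- $\mathcal P$ contains either all distributions on $\Xi$, or those within a positive 1-Wasserstein distance (in the 1-norm) of an empirical distribution on $\Xi$.

A *fully polynomial randomized approximation scheme* (FPRAS) runs in time polynomial in the input length and $1/\varepsilon$. With probability at least $2/3$, it returns the optimal value up to a factor $1+\varepsilon$ and a first-stage decision that is optimal up to that factor.

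One implication below uses the following hypothesis.

(**H**) There is $\gamma_0>0$ such that, for all sufficiently large $\ell$, every Boolean circuit that decides the satisfiability of 3-CNF formulas in $\ell$ variables has size at least $2^{\gamma_0\ell}$.

This is the non-uniform, almost-everywhere form of the exponential time hypothesis (Impagliazzo and Paturi, 2001), and it is stronger than the usual form. We use it because an arbitrary class $\mathcal W$ need not be computable or have members of every size.

**Theorem 3.** *Consider the following statements, in which the polynomials depend only on $\mathcal W$.*

*(a) For all $W\in\mathcal W$, $\sigma>0$ and $c^0\in[1,2-3n\sigma]^n$, we have $\mathrm E[\kappa(W,c^0+\sigma Z)]\le\operatorname{poly}(\langle W\rangle,1/\sigma)$.*

*(b) For all $W\in\mathcal W$, $c\in[1,2]^n$ and $\varepsilon\in(0,1]$, there are $\operatorname{poly}(\langle W\rangle,1/\varepsilon)$ affine rules such that at each $b\in\mathcal B$ one of them is feasible and costs at most $(1+\varepsilon)\mathcal Q(b)$.*

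*(c) For all such $W$, $c$ and $\varepsilon$, there are $\operatorname{poly}(\langle W\rangle,1/\varepsilon)$ vectors $\pi_k$ with $W^\top\pi_k\le c$ and $\max_k\pi_k^\top b\ge(1-\varepsilon)\mathcal Q(b)$ on $\mathcal B$.*

*(d) $\mathrm{DRO}(\mathcal W)$ has an FPRAS.*

*Statements (a), (b) and (c) are equivalent, and they imply (d). Under (**H**), all four are equivalent.*

The scheme is the same for every class. It perturbs the costs, lists the dual feasible bases and solves one linear program. Under (**H**), this procedure is an FPRAS for every class that has one.

The difficult implications rest on a statement about a single matrix, which needs no complexity assumption.

**Proposition 1.** *Let $W$ be rational and $c^0\in[1,2-3n\sigma]^n$. Set $\bar\kappa=\mathrm E[\kappa(W,c^0+\sigma Z)]$ and $\mu=1/\lceil5n^2/\sigma\rceil$. There is a rational $c\in[1,2]^n$, of encoding length polynomial in $\langle W\rangle$ and $\log(1/\sigma)$, with the following properties.*

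*(i) The guarantee in (b) with $\varepsilon=\mu/(192n^7)$ requires at least $\bar\kappa/8$ affine rules.*

*(ii) The guarantee in (c) with $\varepsilon=\mu/(5n)$ requires at least $\bar\kappa/4$ vectors.*

*(iii) Given $(W,c,\mu)$ and a 3-CNF formula in $\ell\le\log_2(\bar\kappa/4)$ variables, a randomized polynomial-time algorithm constructs a possibly empty polytope $\Xi$ and a linear map $b:\Xi\to\mathcal B$. If the formula is satisfiable, then $\max_{\xi\in\Xi}\mathcal Q(b(\xi))=1$ with probability at least $1/2$. Otherwise $\mathcal Q(b(\xi))\le1-\mu/(12mn)$ on $\Xi$.*

The hard instances have no first-stage decisions, and their second stage is feasible on the whole support. The next example shows that the noise in (a) cannot be omitted.

**Example 1.** For even $m$, let $W$ consist of the unit vectors $\mathbf e_1,\dots,\mathbf e_m$ and the columns $(1+2^{-m})(\mathbf e_{2i-1}+\mathbf e_{2i})/4$, $i=1,\dots,m/2$. If the unit vectors cost 2 and the other columns cost 1, then $\mathcal Q$ has $2^{m/2}$ pieces. Nevertheless (b) holds. The single rule $y=(b,0)$ suffices for $\varepsilon\ge2^{-m}$, and for smaller $\varepsilon$ we can use all $3^{m/2}\le1/\varepsilon$ bases.

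## 4 Applications

Georghiou et al. (2025) obtain optimal affine rules in two applications by fixing, in the first stage, one configuration per product or one supplier per node. We consider versions in which these choices are made after the demands are observed.

### 4.1 Flexible Production Planning

A manufacturer faces demands $\xi\ge0$ for a set of entities. Activity $j$ produces one unit of an entity $e(j)$ and consumes a vector $a_j\ge0$ of entities. Let $L$ be the matrix with columns $\mathbf e_{e(j)}-a_j$.

A *plan* $P$ selects one activity per entity. We assume that a plan exists, and that every plan satisfies

$$
L_P^{-1}\ge0\qquad\text{and}\qquad\mathbf 1^\top L_P^{-1}\mathbf 1\le R.
$$

The first condition holds for acyclic bills of materials. The second bounds the total activity needed to deliver one unit of every entity.

The activities share $k\ge1$ resources. The usage matrix $U$ has entries in $[0,1]$, and the capacities $h$ may be uncertain or chosen in the first stage. With idle capacity $s$ and overtime $o$, the second stage is

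$$
\min\{c^\top(y,s,o):\ Ly=\xi,\ \ Uy+s-o=h,\ \ (y,s,o)\ge0\}. \tag{4}
$$

As before, $m$ and $n$ denote the numbers of equations and variables. Only the costs are perturbed here.

**Observation 1.** *Let $c=c^0+\sigma Z$ with $c^0\in[0,1]^n$ and $\sigma\le1/(nk)$. Problem (4) has a family of linear rules that is point-wise optimal for all $\xi\ge0$ and $h\in\mathbb R^k$ and whose expected size is at most*

$$
2\left(1+17k\sqrt{mnR/\sigma}\right)^k.
$$

The exponent is the number of complicating constraints, whatever the number of uncertain demands. This supports the suggestion of Georghiou et al. (2025) that a few such constraints can be handled through $K$-adaptability.

### 4.2 Supply Chain Management

Distribution of several goods, each from its own plant over an acyclic network, is a special case of (4). The entities are pairs of a good and a node, the activities are shipments, and $R$ is at most the number of goods times the squared number of nodes. If a fixed number of links or nodes have soft capacities, then Observation 1 gives polynomially many exactly optimal rules in expectation, with no restriction to arborescences. Without noise, one price parameter can already produce superpolynomially many shortest paths (Carstensen, 1983).

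Now let every link have a capacity. For a weakly connected digraph with incidence matrix $H$, from which one row has been deleted, consider

$$
\min\{c^\top(f,s):\ Hf=d,\ \ f+s=h,\ \ (f,s)\ge0\}. \tag{5}
$$

The net demands $d$, which may have either sign, and the capacities $h$ may both depend on $x$ and $\xi$. Flows and idle capacities have unit costs in $[1,2]$.

**Observation 2.** *If $c$ has a density, then the number of dual feasible bases of (5) is almost surely the number of spanning trees of the underlying undirected multigraph. A class of networks therefore admits an FPRAS if this number is polynomially bounded. Under (**H**), it admits one only in that case.*

An arborescence has one spanning tree, and a tree with a fixed number of additional links has polynomially many. A chain of triangles has exponentially many, although its treewidth is two.

## 5 Conclusion

Under the noise conditions of this paper, exact optimality of $K$-adaptable affine rules requires, in expectation, hardly more pieces than an approximation of the second-stage cost. Sign conditions on the recourse matrix are one way to obtain few rules, and any bound on the number of cuts is another. In the setting of Section 3 and under (**H**), a small number of rules is also necessary for efficient approximation over all supports.

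Our results concern two stages and linear costs that do not depend on $\xi$. It remains open whether they extend to several stages, and whether Theorem 3 has an analogue for constant approximation factors.

## Appendix: Proofs

The proof of Theorem 1 uses two lemmas. For $\delta,\mu>0$, call a basis $I$

- *$\delta$-wide* if it is dual feasible and $v^I_I(b)\ge\delta\mathbf 1$ for some $b\in\mathcal B$;
- *$\mu$-shadowed* if there is an active basis $J\ne I$ with $\bar c^{\,J}_j<\mu$ for all $j\in I\setminus J$.

**Lemma 1.** *Assume (**C**). For every basis $J$ and every set $S$ of indices outside $J$,*

$$
\Pr\big[J\text{ is active and }\bar c^{\,J}_j<\mu\ \ \forall j\in S\big]\le(\mu/\sigma)^{|S|}\Pr[J\text{ is active}]. \tag{6}
$$

*The expected number of $\mu$-shadowed bases is at most $(e^{mn\mu/\sigma}-1)\,\mathrm E[\kappa]$.*

**Proof of Lemma 1.** Let $A$ be the set of data described on the left of (6). For $j\notin J$, raising $c_j$ raises $\bar c^{\,J}_j$ by the same amount. It changes neither $v^J$ nor any other reduced cost of $J$.

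Consider the translates $A+(\mu z,0)$, where $z$ ranges over the non-negative integer vectors supported on $S$. The basis $J$ is active on each translate. The translates are disjoint, since $\bar c^{\,J}_j\in[\mu z_j,\mu z_j+\mu)$ for $j\in S$ on the one indexed by $z$. Condition (**C**) gives

$$
\Pr[J\text{ is active}]\ge\Pr[A]\sum_z e^{-\mu\mathbf 1^\top z/\sigma}=\Pr[A]\,(1-e^{-\mu/\sigma})^{-|S|},
$$

which implies (6).

For a fixed $J$, at most $\binom{n-m}{k}\binom mk\le(mn)^k/k!$ bases $I$ have $|I\setminus J|=k$. Apply (6) with $S=I\setminus J$ and sum over all pairs $I\ne J$. The expected number of shadowed bases is at most

$$
\sum_J\Pr[J\text{ is active}]\sum_{k\ge1}\frac{(mn\mu/\sigma)^k}{k!}=(e^{mn\mu/\sigma}-1)\,\mathrm E[\kappa].\qquad\square
$$

**Lemma 2.** *If $\eta<\mu\delta/2$, then at most $N_\eta$ bases are $\delta$-wide and not $\mu$-shadowed.*

**Proof of Lemma 2.** For each such basis $I$, fix a point $b^I\in\mathcal B$ that witnesses its width. Then $I$ is optimal at $b^I$, and $b^I\in\mathcal D$.

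Take two such bases $I\ne I'$, and set

$$
b=\tfrac12(b^I+b^{I'}),\qquad v=\tfrac12\big(v^I(b^I)+v^{I'}(b^{I'})\big).
$$

We have $b\in\mathcal D$, $v\ge0$ and $Wv=b+Wr$. Moreover, $v_j\ge\delta/2$ for all $j\in I\cup I'$.

Let $J$ be a basis that is primal and dual feasible at $b$. It is active, and it differs from at least one of $I$ and $I'$, say from $I$. Since $I$ is not shadowed, some $j\in I\setminus J$ has $\bar c^{\,J}_j\ge\mu$. Therefore

$$
\frac{\mathcal Q(b^I)+\mathcal Q(b^{I'})}2-\mathcal Q(b)=c^\top\big(v-v^J(b)\big)=(\bar c^{\,J})^\top v\ge\frac{\mu\delta}2>\eta.
$$

An affine function that is at least $\mathcal Q-\eta$ at both $b^I$ and $b^{I'}$ thus exceeds $\mathcal Q$ at $b$. Hence the points $b^I$ require pairwise different cuts. $\square$

**Proof of Theorem 1.** At each $b\in\mathcal D$ some basis is primal and dual feasible, and this basis is active. The active rules are therefore point-wise optimal. For every $x$ they are affine in $\xi$, and they make the inner minimum in (2) equal to $\mathcal Q(b(x,\xi))$ throughout $\Xi$. No rules can make it smaller. By monotonicity of the risk measures, (1) and (2) have the same value for $K\ge\kappa$.

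Now take any finite point-wise optimal family, and let $\ell_k$ be the cost of its $k$-th rule. The sets $\{b\in\mathcal D:\ell_k(b)=\mathcal Q(b)\}$ are closed in $\mathcal D$ and cover it. Those with non-empty interior relative to the affine hull of $\mathcal D$ cover a dense subset, and hence all of $\mathcal D$. For each of them, convexity of $\mathcal Q$ gives $\ell_k\le\mathcal Q$ on $\mathcal D$. So the family has at least $N_0\ge N_\eta$ members. This proves (i) and the second inequality in (ii).

For the first inequality, set $\gamma=2\alpha/5$, $\delta=\gamma\tau/m$ and $\mu=\gamma\sigma/(mn)$. Then

$$
\frac{\mu\delta}{2}=\frac{2\alpha^2\sigma\tau}{25m^2n}>\eta.
$$

Raising $r_i$ by $\delta$ for all $i\in I$ adds $\delta\mathbf 1$ to $v^I_I(b)$, and so it turns an active basis $I$ into a $\delta$-wide one. Condition (**R**) yields $\Pr[I\text{ is }\delta\text{-wide}]\ge e^{-\gamma}\Pr[I\text{ is active}]$. We sum over $I$ and apply Lemmas 1 and 2 to obtain

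$$
\mathrm E[N_\eta]\ge\big(e^{-\gamma}-(e^\gamma-1)\big)\,\mathrm E[\kappa]\ge(1-\alpha)\,\mathrm E[\kappa].
$$

The last step uses $2\sinh\gamma\le5\gamma/2$ for $\gamma\le1/5$. $\square$

**Proof of Corollary 1.** The first claim is Markov's inequality. For the second, $\kappa\ge1$ implies $\Pr[\kappa\ge2]\le\mathrm E[\kappa]-1$. $\square$

The next lemma is a version of the approximation argument of Dudley (1974).

**Lemma 3.** *Let $\mathcal B=\{b^0+Gu:u\in[0,1]^p\}$ and $\Lambda>0$. Suppose that for each $u\in[0,1]^p$, problem (1b) at $b^0+Gu$ has an optimal dual solution $\pi(u)$ with $\|G^\top\pi(u)\|_\infty\le\Lambda$. Then $N_\eta\le\big(1+\tfrac32\sqrt{p\Lambda/\eta}\big)^p$.*

**Proof of Lemma 3.** Put $f(u)=\mathcal Q(b^0+Gu)$. The vector $g(u)=G^\top\pi(u)$ is a subgradient of $f$ at $u$, and $u+g(u)/\Lambda\in[-1,2]^p$. Cover this box by at most $(1+3/s)^p$ cubes of side $s=2\sqrt{\eta/(p\Lambda)}$. For each cube that contains a point $u+g(u)/\Lambda$, select one such $u$ and take the cut $\pi(u)^\top(b+Wr)-c^\top r$.

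Suppose that $u'$ is mapped to the same cube as the selected point $u$. Write $\Delta u=u'-u$ and $\Delta g=g(u')-g(u)$. The error of the cut at $u'$ is

$$
f(u')-f(u)-g(u)^\top\Delta u\ \le\ \Delta g^\top\Delta u\ \le\ \frac\Lambda4\,\|\Delta u+\Delta g/\Lambda\|_2^2\ \le\ \frac{\Lambda ps^2}4=\eta.\qquad\square
$$

If $\Lambda$ is random, then the inequalities of Minkowski and Jensen give

$$
\mathrm E[N_\eta]\le\Big(1+\tfrac32\sqrt{p\,\|\Lambda\|_{L^p}/\eta}\Big)^p. \tag{7}
$$

**Proof of Theorem 2.** Let $\Lambda=\|c\|_\infty(R+\|r\|_1)$. Since $c,r\ge0$, the convex function

$$
\mathcal Q(b^0+Gu)+c^\top r=\min\{c^\top v:Wv=b^0+Gu+Wr,\ v\ge0\}
$$

takes values in $[0,\Lambda]$ on $[-1,2]^p$. Comparing $u\in[0,1]^p$ with $u\pm\mathbf e_i$ shows that every subgradient at $u$ has $\infty$-norm at most $\Lambda$.

An exponential variable of mean one has $L^p$-norm $(p!)^{1/p}\le p$. By independence, $\|\Lambda\|_{L^p}\le(1+\sigma np)(R+\tau np)\le4R$. We combine (7) with Theorem 1 for $\alpha=1/2$, where $\eta=\sigma\tau/(52m^2n)$. The claim follows because $3\sqrt{52}<22$. $\square$

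For Proposition 1 we work in the setting of Section 3. For a basis $I$, let $T^I=W_I^{-1}W$, with rows indexed by $I$. Call $I$ *stable* for $c$ if

$$
\bar c^{\,I}_j\ge\mu\qquad\text{and}\qquad\bar c^{\,I}_j+\mu T^I_{ij}\ge0\qquad\forall j\notin I,\ \forall i\in I. \tag{8}
$$

Equivalently, $I$ remains dual feasible when any one cost is lowered by $\mu$.

**Lemma 4.** *With $\bar\kappa$ and $\mu$ as in Proposition 1, there is a rational $c\in[1,2]^n$ of the stated encoding length that has at least $\bar\kappa/4$ stable bases.*

**Proof of Lemma 4.** We first show that a dual feasible basis $I$ that violates the second condition of (8), for some $i$, is $\mu$-shadowed. Let

$$
t=\min\{\bar c^{\,I}_j/|T^I_{ij}|:\ j\notin I,\ T^I_{ij}<0\}<\mu,
$$

and let $j$ attain the minimum. Then $J=(I\setminus\{i\})\cup\{j\}$ is a basis with dual solution $W_I^{-\top}(c_I-t\mathbf e_i)$. Its reduced costs are $\bar c^{\,J}_l=\bar c^{\,I}_l+tT^I_{il}\ge0$, so $J$ is active. Since $I\setminus J=\{i\}$ and $\bar c^{\,J}_i=t<\mu$, the basis $I$ is shadowed.

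Now draw $c=c^0+\sigma Z$. By (6), the expected number of dual feasible bases that violate the first condition of (8) is at most $(n\mu/\sigma)\bar\kappa\le0.2\bar\kappa$. By Lemma 1, the expected number of shadowed bases is at most $(e^{1/5}-1)\bar\kappa\le0.23\bar\kappa$. So at least $0.57\bar\kappa$ bases are stable in expectation.

The event $c\notin[1,2]^n$ has probability at most $ne^{-3n}$. It contributes at most $2^nne^{-3n}\le0.1\le0.1\bar\kappa$ to this expectation. Hence some $c\in[1,2]^n$ has a family of at least $\bar\kappa/4$ stable bases.

For this family, the conditions (8) and $c\in[1,2]^n$ define a non-empty polytope of cost vectors. Each defining inequality has encoding length polynomial in $\langle W\rangle$ and $\log(1/\sigma)$. The same then holds for every vertex (Schrijver, 1986, Theorem 10.2), and we let $c$ be a vertex. $\square$

**Proof of Proposition 1.** Take $c$ from Lemma 4, and let $\mathcal S$ be its set of stable bases.

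*Part (i).* We first show that near-optimal solutions are close to optimal ones. Let $I\in\mathcal S$ and $t\in[1,2]^I$, extended by zeros to $\mathbb R^n$. Then $\mathcal Q(Wt)=c^\top t\le4m$. Let $y$ be feasible at $Wt$ with $c^\top y\le(1+\varepsilon)c^\top t$, so that

$$
\Delta:=c^\top(y-t)=\sum_{j\notin I}\bar c^{\,I}_jy_j\in[0,4m\varepsilon].
$$

By (8), we have $\sum_{j\notin I}y_j\le\Delta/\mu$ and $y_i-t_i=-\sum_{j\notin I}T^I_{ij}y_j\le\Delta/\mu$ for $i\in I$. The positive entries of $y-t$ thus sum to at most $(m+1)\Delta/\mu$. Since $c^\top(y-t)\ge0$ and $c\in[1,2]^n$, the negative entries sum to at most twice this amount in absolute value. Hence

$$
\|y-t\|_2\le\|y-t\|_1\le24m^2\varepsilon/\mu\le\varepsilon':=1/(8n^5). \tag{9}
$$

Fix an affine rule $y(b)=y^0+Yb$. Let $\phi_I$ be the volume of the set of $t\in[1,2]^I$ for which the rule is feasible and $(1+\varepsilon)$-optimal at $Wt$. We claim that $\sum_{I\in\mathcal S}\phi_I\le2$.

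Put $M=\mathbf I-YW$, so that $y(Wt)-t=y^0-Mt$. Let $k_I$ be the number of singular values of the column submatrix $M_I$ that exceed $1/2$. By (9), the inner products of $t$ with the corresponding $k_I$ right singular vectors are each confined to an interval of length $4\varepsilon'$. These vectors are orthonormal. By the Cauchy–Binet formula, their matrix has a $k_I\times k_I$ minor of absolute value at least $m^{-k_I/2}$. Integrating first over the coordinates of that minor gives

$$
\phi_I\le(4\varepsilon'\sqrt m)^{k_I}. \tag{10}
$$

Next, any two bases satisfy

$$
|I'\setminus I|\le k_I+k_{I'}. \tag{11}
$$

To see this, consider the vectors $v\in\ker W$ supported on $I\cup I'$. They form a space of dimension $|I'\setminus I|$, and they satisfy $Mv=v$. Write $v=v_1+v_2$, with $v_1$ supported on $I$ and $v_2$ on $I'\setminus I$. If (11) failed, some $v\ne0$ would have $v_1$ orthogonal to the $k_I$ leading right singular vectors of $M_I$, and $v_2$ orthogonal to the $k_{I'}$ leading ones of $M_{I'}$. Then

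$$
\|v\|_2=\|Mv\|_2\le\tfrac12(\|v_1\|_2+\|v_2\|_2)\le\|v\|_2/\sqrt2,
$$

which is impossible.

By (11), all bases with $k_I=k$ lie within $2k$ exchanges of any one of them, so there are at most $n^{4k}$ of them. Together with (10), this gives

$$
\sum_{I\in\mathcal S}\phi_I\le\sum_{k\ge0}(4\varepsilon'n^4\sqrt m)^k\le2,
$$

as claimed. In a family of rules with the guarantee in (b), the volumes $\phi_I$ sum to at least one for each $I\in\mathcal S$. The family therefore has at least $|\mathcal S|/2\ge\bar\kappa/8$ members.

*Part (ii).* For $I\in\mathcal S$, let $b^I=\sum_{i\in I}w_i$. Suppose that $\bar c=c-W^\top\pi\ge0$ and $\pi^\top b^I\ge(1-\varepsilon)\mathcal Q(b^I)$. Then $\sum_{i\in I}\bar c_i\le2m\varepsilon\le2\mu/5$. For $j\notin I$, condition (8) gives

$$
\bar c_j=\bar c^{\,I}_j+\sum_{i\in I}T^I_{ij}\bar c_i\ \ge\ \bar c^{\,I}_j\Big(1-\frac1\mu\sum_{i\in I}\bar c_i\Big)\ \ge\ \frac{3\mu}5.
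$$

Thus $I=\{j:\bar c_j<\mu/2\}$ is determined by $\pi$, and at least $|\mathcal S|$ vectors are needed.

*Part (iii).* Set $\omega=\mu/(4m)$. We first build a polytope on which a large second-stage cost forces a vector $z$ to be nearly binary. Its variables are $b\in\mathbb R^m$, $z\in[0,1]^n$ and, for each $j=1,\dots,n$, vectors $y^j,v^j\in[0,3]^n$ and a scalar $s_j\in[0,1]$. The constraints are, for every $j$,

$$
\begin{aligned}
Wy^j&=b,&\qquad c^\top y^j-\tfrac\mu2\,y^j_j+\omega z_j&\le1,\\
Wv^j-s_jw_j&=b,&\qquad c^\top v^j-\big(c_j-\tfrac\mu2\big)s_j+\omega(1-z_j)&\le1.
\end{aligned} \tag{12}
$$

Take any solution of (12). Then $b\in\mathcal B$. Let $\pi$ be dual optimal at $b$, and put $\bar c=c-W^\top\pi\ge0$. If $\bar c_j\ge\mu/2$, the first line gives

$$
\mathcal Q(b)=(c-\bar c)^\top y^j\le1-\omega z_j.
$$

If $\bar c_j<\mu/2$, the second line gives

$$
\mathcal Q(b)=(c-\bar c)^\top v^j-(c_j-\bar c_j)s_j\le1-\omega(1-z_j).
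$$

Consequently,

$$
\mathcal Q(b)\le1-\omega\max_j\min\{z_j,1-z_j\}. \tag{13}
$$

Conversely, each $I\in\mathcal S$ yields a solution of (12) in which $z$ is the indicator vector of $I$ and $\mathcal Q(b)=1$. Let $\theta=1/\sum_{i\in I}c_i\in[1/(2m),1]$, $t=\theta z$ and $b=Wt$. Then $\mathcal Q(b)=c^\top t=1$ and $\omega\le\mu\theta/2$. The choice $y^j=t$ satisfies the first line for all $j$. For $j\in I$, the choice $v^j=t$, $s_j=0$ satisfies the second line.

For $j\notin I$, let $s_j=\theta\mu/\bar c^{\,I}_j\le1$. Set $v^j_i=\theta+s_jT^I_{ij}$ for $i\in I$, with zeros elsewhere. Then $Wv^j-s_jw_j=b$, and $v^j\ge0$ by (8). Also $c^\top v^j=1+s_j(c_j-\bar c^{\,I}_j)\le3$, so $v^j\in[0,3]^n$. Finally,

$$
c^\top v^j-\big(c_j-\tfrac\mu2\big)s_j=1-s_j\big(\bar c^{\,I}_j-\tfrac\mu2\big)\le1-\frac{\theta\mu}2\le1-\omega.
$$

We now attach the formula, using pairwise independent hashing as in Valiant and Vazirani (1986). Draw a uniformly random affine map $\psi:\mathbb F_2^n\to\mathbb F_2^\ell$. Compute each coordinate of $\psi(z)$ by a chain that starts from a constant bit and adds at most $n$ entries of $z$, one at a time. Represent each addition $a''=a\oplus a'$ by a new variable with

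$$
|a-a'|\le a''\le\min\{a+a',\,2-a-a'\}.
$$

If $a$ and $a'$ are within $e$ and $e'$ of two bits, these inequalities place $a''$ within $e+e'$ of their sum modulo two. Identify the $\ell$ outputs with the variables of the formula. For each clause, require that its literals sum to at least one, where the negation of $a$ is $1-a$. Let $\Xi$ be the polytope defined by (12) and these constraints, and let $b(\xi)$ be the projection onto $b$.

Suppose that the formula has a satisfying assignment, and let $X$ count the stable bases whose indicator vectors $\psi$ maps to it. Then $\lambda:=\mathrm E[X]=|\mathcal S|/2^\ell\ge1$. Pairwise independence gives $\mathrm E[X^2]\le\lambda+\lambda^2$, so $\Pr[X>0]\ge\lambda/(1+\lambda)\ge1/2$. In that event $\Xi$ contains a point with $\mathcal Q(b)=1$, and this is the maximum by (13).

Suppose instead that the formula is unsatisfiable. Take any point of $\Xi$, round $z$ to a nearest binary vector $\hat z$, and let $e=\|z-\hat z\|_\infty$. The outputs of the chains are within $ne$ of $\psi(\hat z)$, which falsifies some clause. The constraint of that clause forces $3ne\ge1$. By (13), $\mathcal Q(b)\le1-\omega/(3n)=1-\mu/(12mn)$. $\square$

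**Proof of Theorem 3.** Parts (i) and (ii) of Proposition 1 show that each of (b) and (c) implies (a), because $1/\mu$ is polynomial in $n$ and $1/\sigma$.

*(a) implies (b) and (c).* Given costs $\hat c\in[1,2]^n$ and $\varepsilon\in(0,1]$, put $\varepsilon_1=\varepsilon/3$, $\sigma=\varepsilon_1/(3n)$ and $c^0_j=\min\{\hat c_j,2-\varepsilon_1\}$. Draw $c=c^0+\sigma Z$. With probability at least $1-ne^{-3n}-0.1\ge0.85$, we have both $\|c-\hat c\|_\infty\le\varepsilon_1$ and $\kappa(W,c)\le10\,\mathrm E[\kappa(W,c)]$. The first property implies

$$
c\le(1+\varepsilon_1)\hat c\qquad\text{and}\qquad\hat c\le(1+\varepsilon_1)c, \tag{14}
$$

and $(1+\varepsilon_1)^2\le1+\varepsilon$. Since $y\ge0$, the rules of the bases that are dual feasible for $c$ satisfy (b) for $\hat c$. Their dual solutions, divided by $1+\varepsilon_1$, satisfy (c).

*(a) implies (d).* The scheme draws $c$ as above, to finite precision. There are at most $n2^n$ reduced costs $\bar c^{\,I}_j$ with $j\notin I$. Each is a linear form in $c$ of polynomial encoding length, with coefficient one on $c_j$, and the density of $c_j$ is at most $1/\sigma$. With probability at least $0.99$, all of them exceed $\sigma/(200n2^n)$ in absolute value. Polynomially many bits of $Z$ then preserve their signs.

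Hence, with probability above $2/3$, we obtain a rational $c$ that satisfies (14) and for which $\{\pi:W^\top\pi\le c\}$ is a simple pointed polyhedron with polynomially many vertices. The scheme aborts if the resulting polynomial time bound is exceeded.

Pivoting lists the vertices $\pi_k$ and the directions $\nu_l$ of the unbounded edges in polynomial time (Avis and Fukuda, 1992). For the costs $c$, we have $\mathcal Q(b)=\max_k\pi_k^\top b$ if $\nu_l^\top b\le0$ for all $l$, and $\mathcal Q(b)=+\infty$ otherwise. Both kinds of ambiguity set can place mass on any point of $\Xi$. A finite objective value is thus equivalent to the robust linear constraints $\nu_l^\top b(x,\xi)\le0$ for all $l$ and all $\xi\in\Xi$.

In the Wasserstein case, with radius $\vartheta$ and samples $\xi_1,\dots,\xi_S$, the worst-case expectation is the minimum of $\vartheta\lambda+S^{-1}\sum_st_s$ over $\lambda\ge0$ and $t$ subject to

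$$
\pi_k^\top b(x,\xi)-\lambda\|\xi-\xi_s\|_1\le t_s\qquad\forall\xi\in\Xi,\ \forall k,\ \forall s
$$

(Mohajerin Esfahani and Kuhn, 2018). The case of all distributions corresponds to $S=1$ and $\lambda=0$. Linear programming duality converts these constraints into a linear program of polynomial size, which solves (1) exactly for the costs $c$. By (14) and $q^\top x\ge0$, its value and its solution are within a factor $1+\varepsilon$ of optimal for $\hat c$.

*(d) and (**H**) imply (a).* Fix $W$, $c^0$ and $\sigma$ with $\bar\kappa\ge8$, and let $\ell=\lfloor\log_2(\bar\kappa/4)\rfloor\le n$. Given a 3-CNF formula in $\ell$ variables, apply Proposition 1(iii). Reject if $\Xi$ is empty. Otherwise run the FPRAS with $\varepsilon=\mu/(40mn)$ on the instance that has no first-stage decisions and allows all distributions on $\Xi$. This accuracy separates the value 1 from values at most $1-\mu/(12mn)$.

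We amplify the FPRAS by taking medians, and we repeat the reduction. After polynomially many repetitions, the error probability is smaller than the reciprocal of the number $2^{O(\ell^3)}$ of formulas. Some fixed choice of random bits then works for all formulas (Adleman, 1978). Hard-wiring these bits and $(W,c,\mu)$ gives a circuit of size $\operatorname{poly}(\langle W\rangle,1/\sigma)$ that decides satisfiability. By (**H**), either $\ell$ is bounded by a constant or $2^{\gamma_0\ell}\le\operatorname{poly}(\langle W\rangle,1/\sigma)$. Since $\bar\kappa<2^{\ell+3}$, statement (a) follows. $\square$

**Proof of Observation 1.** Let $r=0$ and $\mathcal B=\{\mathbf 1\}\times[-1,R+1]^k$. Call a basis *productive* if it contains a plan. Any basis that is primal feasible at some $(\xi,h)$ with $\xi>0$ is productive, because only the activities that produce an entity have positive coefficients in its row.

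We show that every dual feasible productive basis $I$ is $\delta$-wide in $\mathcal B$ for $\delta=1/(2k)$. The basis contains a plan and at most $k$ further activities. Exchanging each of these into the plan gives at most $k+1$ plans inside $I$ that together contain all activities of $I$.

For each of these plans, the vector $y_P=L_P^{-1}\mathbf 1\ge0$ satisfies $y_P=\mathbf 1+(\mathbf I-L_P)y_P\ge\mathbf 1$. The average $y$ of these vectors, extended by zeros, satisfies $Ly=\mathbf 1$ and $\|y\|_1\le R$. It is at least $1/(k+1)\ge\delta$ on every activity of $I$. Give the value one to the idle and overtime variables in $I$ and zero to the others. Then $h=Uy+s-o\in[-1,R+1]^k$, which proves the claim.

It follows that the active bases for $\mathcal B$ are exactly the dual feasible productive bases, and that all of them are $\delta$-wide. Their rules are point-wise optimal for all $\xi>0$ and all $h$. The finitely many regions on which they are feasible are closed, so this extends to $\xi\ge0$.

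Take $\mu=\sigma/(5mn)$ and $\eta=\sigma/(21kmn)<\mu\delta/2$. Lemmas 1 and 2 give

$$
\mathrm E[N_\eta]\ge(2-e^{1/5})\,\mathrm E[\kappa]\ge\mathrm E[\kappa]/2.
$$

The idle and overtime columns bound every resource price by $\|c\|_\infty$ in absolute value. The box $[-1,R+1]^k$ has side $R+2\le3R$. Lemma 3 therefore applies with $p=k$ and $\Lambda=3R\|c\|_\infty$, where $\|\Lambda\|_{L^k}\le3R(1+\sigma nk)\le6R$. The bound follows from (7) and $\tfrac32\sqrt{126}<17$. $\square$

**Proof of Observation 2.** A basis must contain at least one of $f_a$ and $s_a$ for every arc $a$. By counting, the number of arcs for which it contains both is the number of nodes minus one. On every other arc, the single basic variable is determined by the capacity equation. The basis matrix is therefore invertible exactly when the arcs with two basic variables form a spanning tree.

With node prices $\pi$ and capacity prices $\lambda$, the dual constraints are $H_a^\top\pi+\lambda_a\le c_{f_a}$ and $\lambda_a\le c_{s_a}$. Both are tight on the tree arcs, and this determines $\pi$. On any other arc one of them is tight, so dual feasibility requires

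$$
\lambda_a=\min\{c_{f_a}-H_a^\top\pi,\ c_{s_a}\},
$$

with the basic variable attaining the minimum. Ties have probability zero, since $\pi$ does not depend on $c_{f_a}$. Each spanning tree thus gives exactly one dual feasible basis. The remaining claims follow from Theorem 3. $\square$
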